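\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[sort,numbers]{natbib}
\makeatletter \renewcommand\@biblabel[1]{#1.} \makeatother

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]

\begin{document}

\title{\bf A Short Proof of the Local Error Bound for Affine Variational Inequalities on Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} Y.~Lim, H.~N.~Tuan, and N.~D.~Yen [\textit{Local error bounds for affine variational inequalities on Hilbert spaces}, arXiv:2304.08884] proved that the residual mapping of an affine variational inequality on a Hilbert space has a locally upper Lipschitzian inverse, with one modulus for all points, whenever the linear operator of the problem has a closed range. We give a short proof of this theorem and of the resulting local error bound. The residual mapping is a continuous selection of finitely many affine mappings. From a point with a small residual, we move straight towards a common zero of the affine mappings active there. Either we reach a solution, or one more mapping becomes active. The proof uses no Lagrange multipliers, no Hoffman-type estimate, no representation theorem for polyhedra, and no minimax theorem.
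\end{quote}

\section{Introduction}\label{S1}

A \textit{local error bound} for a variational inequality says that every point with a sufficiently small residual is close to a solution, the distance being at most a fixed multiple of the residual. For \textit{affine variational inequalities} (AVIs) in finite dimensions, such a bound was proved by Luo and Tseng~\cite[Theorem~2.3]{LT}, who used it to show that matrix splitting algorithms converge linearly. They also observed that it follows from Robinson's theorem on polyhedral multifunctions~\cite[Proposition~1]{Rob}. Yen and Yang~\cite[Section~5]{YY} asked for an infinite-dimensional counterpart, and Lim, Tuan, and Yen~\cite{LTY} supplied one for Hilbert spaces.

\medskip
The proof in~\cite{LTY} follows Robinson's scheme. A Lagrange multiplier rule describes the inverse of the residual mapping through finitely many generalized convex polyhedral multifunctions. Each of these is Lipschitzian on its domain by a theorem of Bonnans and Shapiro~\cite[Theorem~2.207]{BS}, which rests on Ioffe's extension~\cite{Iof} of Hoffman's lemma~\cite{Hof}. The domains are shown to be closed by means of an existence theorem for generalized linear programs, the Banach--Alaoglu theorem, and a minimax theorem. This last step can be replaced by a result of Luan, Nam, and Yen~\cite[Corollary~3.12]{LNY}, which is derived from a representation theorem for generalized polyhedra. The multiplier rule and the Hoffman--Ioffe estimate are still needed after that replacement.

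\medskip
Error bounds for piecewise affine mappings form a closely related subject. In finite dimensions, Dolgopolik~\cite[Theorem~4]{Dol} derives a quantitative form of Robinson's bound from a min-max representation and Hoffman's lemma. Zheng and Ng~\cite{ZN} study bounded and global metric subregularity of piecewise linear multifunctions. Zheng, Sun, and Tang~\cite{ZST} characterize bounded metric subregularity of a piecewise linear mapping between Banach spaces by a closed range property.

\medskip
Our purpose is to prove the two main theorems of~\cite{LTY}, in full, without the theory of linear inequality systems. There are two steps. First, we show that a continuous selection of finitely many affine mappings, whose linear parts are finite-rank perturbations of one operator with a closed range, has a locally upper Lipschitzian inverse. Only linear \textit{equations} are solved in this step; continuity does the work usually done by the inequalities that describe the pieces. Second, we check that the residual mapping is such a selection. Apart from the basic properties of metric projections, the only results used without proof are the open mapping theorem and the closedness of the sum of a closed subspace and a finite-dimensional one.

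\medskip
The contribution is this argument rather than the statements, and several of its ingredients are classical. The description of piecewise affine mappings as continuous selections can be found in Scholtes~\cite[Chapter~2]{Sch}. In finite dimensions such mappings are polyhedral multifunctions, so the conclusion of our first step is then a case of Robinson's theorem. The formula for the projection onto a polyhedron in the second step is well known; see~\cite[Section~4.1]{FP} and~\cite[Section~2]{BT}. Following the preimage of a line segment from one affine piece to the next is the idea of Katzenelson's algorithm~\cite{Kat}, and moving until a new index becomes active is the usual step of active-set methods. Here we keep \textit{all} active pieces equal along the segment. The active set can then only grow from one step to the next, and no nonsingularity or nondegeneracy assumption is required.

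\medskip
Section~\ref{S2} fixes the notation, states the theorems, and collects the tools. The first step is carried out in Section~\ref{S3} and the second in Section~\ref{S4}.

\section{Preliminaries and the Main Results}\label{S2}

All spaces are real, and an \textit{operator} is a bounded linear mapping. We write $\bar B_X$ for the closed unit ball of a Banach space $X$ and $d(x,S)$ for the distance from $x$ to a set $S$, with $d(x,\emptyset)=+\infty$. A multifunction $F:Y\rightrightarrows X$ is \textit{locally upper Lipschitzian} at $\bar y\in Y$ with modulus $c>0$ if
$$F(y)\subset F(\bar y)+c\|y-\bar y\|\bar B_X$$
for all $y$ in some neighborhood of $\bar y$. The set $F(\bar y)$ may be empty, in which case the inclusion forces $F$ to have empty values near $\bar y$.

\medskip
Let $X$ be a Hilbert space, identified with its dual. Fix an operator $M:X\to X$, a vector $q\in X$, and a nonempty \textit{polyhedral convex set}
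\begin{equation}\label{C}
C=\{x\in X\,:\,\langle x_i^*,x\rangle\le\alpha_i,\ i=1,\dots,m\},
\end{equation}
where $x_i^*\in X$ and $\alpha_i\in\mathbb R$. The AVI with these data has the solution set
$$C^*=\{\bar x\in C\,:\,\langle M\bar x+q,z-\bar x\rangle\ge0\ \ \forall z\in C\}$$
and the \textit{residual mapping}
\begin{equation}\label{R}
R(x)=x-P_C(x-Mx-q)\qquad(x\in X),
\end{equation}
where $P_C$ is the metric projection onto $C$. We will prove the following two results.

\begin{Theorem}\label{T1}{\rm (Lim, Tuan, and Yen~\cite[Theorem~2.1]{LTY})}
If the range of $M$ is closed, then $R^{-1}:X\rightrightarrows X$ is locally upper Lipschitzian at each $\bar y\in X$, with a modulus $c>0$ independent of $\bar y$.
\end{Theorem}

\begin{Theorem}\label{T2}{\rm (Lim, Tuan, and Yen~\cite[Theorem~2.2]{LTY})}
If the range of $M$ is closed, then there are $\varepsilon>0$ and $c>0$ such that
$$d(x,C^*)\le c\|R(x)\|\quad\text{whenever }\ x\in X\ \text{ and }\ \|R(x)\|\le\varepsilon.$$
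\end{Theorem}

The proofs rest on three textbook facts.

\begin{itemize}
\item[(F1)] (Open mapping theorem; see~\cite[Theorem~2.6]{Bre}.) An operator $T:X\to Y$ between Banach spaces with a closed range is an open mapping from $X$ onto $T(X)$. In particular, there is $c>0$ such that each $v\in T(X)$ equals $Th$ for some $h$ with $\|h\|\le c\|v\|$.

\item[(F2)] (See~\cite[Theorem~1.42]{Rud}.) In a Banach space, the sum of a closed linear subspace and a finite-dimensional linear subspace is closed.

\item[(F3)] (See~\cite[Theorem~5.2 and Proposition~5.3]{Bre}.) The projection $P_C$ onto a nonempty closed convex subset $C$ of a Hilbert space is continuous. Moreover, $p=P_C(u)$ if and only if $p\in C$ and $\langle u-p,z-p\rangle\le0$ for all $z\in C$.
\end{itemize}

We also need a classical consequence of (F1) and (F2). We include the usual proof; compare~\cite[Theorems~3.10 and~3.11]{LNY}.

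\begin{Lemma}\label{L}
Let $T,K:X\to Y$ be operators between Banach spaces. If $T$ has a closed range and $K$ has finite rank, then $T+K$ has a closed range.
\end{Lemma}

\noindent{\bf Proof.} The subspace $N=\ker K$ is closed, and $X=N+E$ for some finite-dimensional subspace $E$. The subspace $W=T^{-1}(T(N))$ contains $N$, so $W=N+(W\cap E)$, which is closed by (F2). By (F1), the set $T(X)\setminus T(N)=T(X\setminus W)$ is open in $T(X)$. Thus $T(N)$ is closed in $T(X)$, and hence in $Y$. By (F2) again,
$$(T+K)(X)=T(N)+(T+K)(E)$$
is closed. $\hfill\square$

\section{A Property of Continuous Selections of Affine Mappings}\label{S3}

In this section, $R$ is not required to have the form~\eqref{R}.

\begin{Theorem}\label{T3}
Let $M:X\to Y$ be an operator between Banach spaces with a closed range, and let
$$A_j(x)=Mx+K_jx+b_j\qquad(j=1,\dots,n),$$
where the operators $K_j:X\to Y$ have finite rank and $b_j\in Y$. Let $R:X\to Y$ be a continuous mapping with $R(x)\in\{A_1(x),\dots,A_n(x)\}$ for all $x\in X$. Then there is $c>0$ with the following property. For each $\bar y\in Y$ there is $\varepsilon>0$ such that, whenever $\|R(x)-\bar y\|\le\varepsilon$, some $\bar x\in X$ satisfies
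\begin{equation}\label{goal}
R(\bar x)=\bar y\quad\text{and}\quad\|x-\bar x\|\le c\|R(x)-\bar y\|.
\end{equation}
\end{Theorem}

\noindent{\bf Proof.} \textit{Choice of the constants.} For each nonempty $J\subset\{1,\dots,n\}$, equip $Y^J$ with the maximum norm and define
$$T_J:X\to Y^J,\qquad T_Jh=(Mh+K_jh)_{j\in J}.$$
This is a finite-rank perturbation of the operator $h\mapsto(Mh)_{j\in J}$, whose range is the diagonal copy of $M(X)$ and is therefore closed. By Lemma~\ref{L}, $T_J$ has a closed range. Let $c>0$ be a constant that serves in (F1) for all of the finitely many operators $T_J$.

Now fix $\bar y\in Y$. Subtracting $\bar y$ from $R$ and from every $A_j$ changes neither the $T_J$ nor $c$, so we may assume that $\bar y=0$. Each of the sets
$$Z_J=\big\{(A_j(x))_{j\in J}\,:\,x\in X\big\}$$
is a translate of $T_J(X)$, hence closed. As there are finitely many of them, we can choose $\varepsilon>0$ so small that, for every $J$,
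\begin{equation}\label{gap}
d(0,Z_J)\le\varepsilon\quad\Longrightarrow\quad 0\in Z_J.
\end{equation}

\smallskip
\textit{Enlarging the active set.} For $x\in X$, put $J(x)=\{j\,:\,A_j(x)=R(x)\}$. This set is nonempty by assumption. By continuity, a relation $A_j(x)\ne R(x)$ persists near $x$, so
\begin{equation}\label{usc}
J(z)\subset J(x)\quad\text{for all $z$ sufficiently close to $x$.}
\end{equation}

Call a point $x$ \textit{bad} if $\|R(x)\|\le\varepsilon$ but no $\bar x$ satisfies~\eqref{goal}. Suppose that bad points exist. Choose one, say $x$, for which $J(x)$ has as many elements as possible, and write $J=J(x)$ and $y=R(x)$.

The vector $(y,\dots,y)$ lies in $Z_J$ and has norm at most $\varepsilon$, so $0\in Z_J$ by~\eqref{gap}. Being a difference of two points of $Z_J$, the vector $(-y,\dots,-y)$ lies in $T_J(X)$. By the choice of $c$, it equals $T_Jh$ for some $h\in X$ with $\|h\|\le c\|y\|$. Thus
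\begin{equation}\label{line}
A_j(x+sh)=(1-s)y\qquad\text{for all }j\in J\text{ and }s\in[0,1].
\end{equation}

The set of $s\in[0,1]$ with $R(x+sh)=(1-s)y$ is closed and contains $0$. Let $t$ be its largest element, and put $x'=x+th$. We have $t<1$, since otherwise $\bar x=x+h$ would satisfy~\eqref{goal}.

By~\eqref{line}, $J\subset J(x')$. This inclusion is strict. Indeed, take $s\in(t,1]$ close to $t$. The nonempty set $J(x+sh)$ is contained in $J(x')$ by~\eqref{usc} applied at $x'$, and it is disjoint from $J$ by~\eqref{line} and the maximality of $t$.

Consequently, $x'$ is not bad. Since $\|R(x')\|=(1-t)\|y\|\le\varepsilon$, there is $\bar x$ with $R(\bar x)=0$ and $\|x'-\bar x\|\le c(1-t)\|y\|$. But then
$$\|x-\bar x\|\le t\|h\|+\|x'-\bar x\|\le ct\|y\|+c(1-t)\|y\|=c\|R(x)\|,$$
although $x$ is bad. This contradiction shows that there are no bad points. $\hfill\square$

\section{Proofs of the Main Results}\label{S4}

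We return to the Hilbert space $X$, the set~\eqref{C}, and the residual mapping~\eqref{R}, which is continuous by (F3). It remains to exhibit its affine pieces.

\medskip
\noindent{\bf Proof of Theorem~\ref{T1}.} For $I\subset\{1,\dots,m\}$, let $Q_I$ be the orthogonal projection onto the finite-dimensional subspace $V_I={\rm span}\{x_i^*:i\in I\}$, where $V_\emptyset=\{0\}$. Fix a point $a_I\in X$ with $\langle x_i^*,a_I\rangle=\alpha_i$ for all $i\in I$, and put $a_I=0$ if there is no such point.

Given $u\in X$, let $p=P_C(u)$ and $I=\{i:\langle x_i^*,p\rangle=\alpha_i\}$. If $v\in V_I^\perp$, then $p\pm\tau v\in C$ for small $\tau>0$, because the constraints with $i\in I$ are unaffected and the others are strict at $p$. So (F3) gives $\langle u-p,v\rangle=0$. Hence $u-p\in V_I$. Since also $p-a_I\in V_I^\perp$, we get
$$u-P_C(u)=Q_I(u-a_I).$$
Take $u=x-Mx-q$, so that $R(x)=Mx+q+\big(u-P_C(u)\big)$. It follows that for each $x\in X$ there is $I\subset\{1,\dots,m\}$ with
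$$R(x)=A_I(x):=Mx+Q_I(x-Mx)+\big(q-Q_I(q+a_I)\big).$$
The operators $x\mapsto Q_I(x-Mx)$ have finite rank. Therefore, Theorem~\ref{T3} applies to $R$ and the $2^m$ affine mappings $A_I$.

Let $c$ be the constant given by that theorem, let $\bar y\in X$ be arbitrary, and let $\varepsilon>0$ correspond to $\bar y$. If $\|y-\bar y\|\le\varepsilon$ and $x\in R^{-1}(y)$, then~\eqref{goal} provides $\bar x\in R^{-1}(\bar y)$ with $\|x-\bar x\|\le c\|y-\bar y\|$. In other words,
\begin{equation}\label{incl}
R^{-1}(y)\subset R^{-1}(\bar y)+c\|y-\bar y\|\bar B_X\quad\text{whenever }\|y-\bar y\|\le\varepsilon,
\end{equation}
as required. $\hfill\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{T2}.} By (F3), the equality $\bar x=P_C(\bar x-M\bar x-q)$ holds exactly when $\bar x\in C$ and $\langle M\bar x+q,z-\bar x\rangle\ge0$ for all $z\in C$. Thus $R^{-1}(0)=C^*$. Take $c$ and $\varepsilon$ from~\eqref{incl} with $\bar y=0$. If $\|R(x)\|\le\varepsilon$, then~\eqref{incl} with $y=R(x)$ yields $x\in C^*+c\|R(x)\|\bar B_X$. In particular, $C^*$ is then nonempty, and $d(x,C^*)\le c\|R(x)\|$. $\hfill\square$

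\end{document}
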